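# SIMPLICIAL DIVISION VERSUS COMPLEMENTARITY BRANCHING: QUASI-POLYNOMIAL UPPER AND LOWER BOUNDS FOR JEROSLOW'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Thoai, Yamamoto and Yoshise for programs with linear complementarity constraints divides the space of slack variables instead of branching on complementary pairs. We ask how much this can save. On Jeroslow's problem in $n$ binary variables, complementarity branching needs exponentially many subproblems. We show that, for large $n$, suitably chosen simplicial divisions prove any bound below the optimal value with $n^{\frac12\log n+O(1)}$ simplices. Conversely, every partition into convex polytopes which improves the initial bound has at least $n^{\frac18\log n-1}$ cells. The lower bound rests on a new inequality for midpoint sets in the discrete cube. It also shows that, on systems of linear inequalities, tree-like Res(LP) does not polynomially simulate tree-like Res(CP).

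## 1. Introduction

A complementarity constraint $\lambda^\top w=0$ with $\lambda,w\ge0$ is usually handled by choosing an index $j$ and branching into $w_j=0$ and $\lambda_j=0$, see, e.g., [1]. The algorithm (GOA) of [12] instead divides a polytope containing the slack vectors $w$ into convex cells and solves a relaxation on each cell. Such a division may have any direction, but it leaves no gap between the cells, so that by itself it removes no point. It is therefore unclear how much it can gain over complementarity branching.

In [9] a binary program is given on which branching on variables takes exponentially many steps, although a single split disjunction, $a^\top z\le b$ or $a^\top z\ge b+1$, solves it. Trees of split disjunctions are studied in [2, 4, 5]. Cutting along hyperplanes without a gap corresponds to the tree-like form of the proof system Res(LP) of [7]. In [7, 8] it is shown that this system simulates split disjunctions at polynomial cost when derived statements may be reused. For trees, a quasi-polynomial simulation is given in [8, Proposition 3.6], and the existence of a polynomial one is left open there.

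The aim of this article is to determine, up to a constant factor in the exponent, how many cells (GOA) needs on Jeroslow's problem. We prove two results.

First, the radial simplicial division of [12] simulates shallow trees of split disjunctions for binary programs (Theorem 4.5). On Jeroslow's problem this gives $n^{\frac12\log n+O(1)}$ simplices, against at least $2^{(n+1)/2}$ cells for complementarity branching or rectangular division. The difficulty is that a general hyperplane cuts a simplex into pieces whose triangulations are exponentially large. Our division points depend on the instance, and we count subproblems rather than bit operations.

Second, no division rule achieves a polynomial bound on this problem (Theorem 5.4). This holds for all partitions into convex polytopes, whether or not they come from successive hyperplane cuts. It answers the question of [8] in the negative when the inputs are systems of linear inequalities. Inputs in conjunctive normal form are not settled here.

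Section 2 formulates the problems, and Section 3 describes their relaxations. The upper and lower bounds are proved in Sections 4 and 5. Section 6 contains an example on overlapping cells and the application to proof systems. All logarithms are to base 2.

## 2. Problem Formulation

Let $Z\subset[0,1]^n$ be a polytope, $f$ an affine function and $e=(1,\dots,1)$. Put $p=2n$ and $\omega(z)=(z,e-z)\in\mathbb R^p$. We consider

$$
(P)\qquad \min f(z)\quad\text{s.t.}\quad z\in Z,\quad w=\omega(z),\quad \lambda=(e-z,z),\quad \lambda^\top w=0 .
$$

This is a problem of the class treated in [12], with $w$ the slack vector of the constraints $0\le z\le e$. Since $\lambda^\top w=2\sum_j z_j(1-z_j)$, it amounts to minimizing $f$ over $Z\cap\{0,1\}^n$.

For odd $n\ge3$, *Jeroslow's problem* $(J_n)$ is the case

$$
f(z)=n-2e^\top z,\qquad Z=\{z\in[0,1]^n: f(z)\ge0\}.
$$

Its optimal value is 1, while $\min_Z f=0$. The first simplex constructed for it in [12] is

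$$
W=\{w\in\mathbb R^p_+ : w_1+\dots+w_p\le n\}, \tag{2.1}
$$

and the first rectangle is $[0,1]^p$.

Let $M_n$ be the set of midpoints $z$ of edges of the cube with $e^\top z=n/2$. A point of $M_n$ has exactly one fractional coordinate, whose index we call its *direction*.

For a number $\gamma$, put $Z_\gamma=\{z\in Z:f(z)\le\gamma\}$. A *split tree* for $Z_\gamma$ is a finite binary tree with two properties:

(i) the two edges below each inner node carry inequalities $a^\top z\le b$ and $a^\top z\ge b+1$, with $a\in\mathbb Z^n$, $b\in\mathbb Z$;

(ii) no point of $Z_\gamma$ satisfies all inequalities on a path from the root to a leaf.

## 3. Relaxation Problems

Let $S\subset\mathbb R^p_+$ be a polytope with vertices $s^1,\dots,s^\pi$. The relaxation $(P_1(S))$ of [12] requires $w\in S$ and replaces $\lambda^\top w=0$ by

$$
\lambda=\sum_i\lambda^i,\qquad \lambda^i\ge0,\qquad \sum_i (s^i)^\top\lambda^i=0. \tag{3.1}
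$$

Let $\mu(S)$ be its optimal value, with $\mu(S)=+\infty$ if it is infeasible. Let $\Phi(S)\subset\mathbb R^n$ be the possibly empty affine subspace given by the equations

$$
z_j=1\ \text{ if } w_j>0\text{ on }S,\qquad z_j=0\ \text{ if } w_{n+j}>0\text{ on }S.
$$

Put $R(S)=\{z\in\Phi(S):\omega(z)\in S\}$. Then $R(S)\subset[0,1]^n$, and both $\Phi(S)$ and $R(S)$ can only shrink when $S$ shrinks.

**Lemma 3.1.** *We have $\mu(S)=\min\{f(z):z\in Z\cap R(S)\}$.*

*Proof.* The last equation of (3.1) says that $\lambda^i_j=0$ whenever $s^i_j>0$. Hence a vector $\lambda\ge0$ has a representation (3.1) if and only if $\lambda_j=0$ for each $j$ with $w_j>0$ on $S$. For $\lambda=(e-z,z)$ this means $z\in\Phi(S)$. □

For a rectangle, the second relaxation $(P_2(S))$ of [12] imposes the same condition on $\lambda$.

**Definition 3.2.** *A partition of a $p$-dimensional polytope $W$ is a finite family of $p$-dimensional polytopes, called cells, with disjoint interiors and union $W$. It is a $\gamma$-certificate if $\mu(S)>\gamma$ for every cell $S$.*

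(GOA) maintains a partition of $W$ and at each iteration divides a cell with the least value of $\mu$. Its lower bound exceeds $\gamma$ exactly when its partition is a $\gamma$-certificate.

Conversely, suppose that successive divisions produce a $\gamma$-certificate with $N$ cells. Until its lower bound exceeds $\gamma$, (GOA) selects only cells with $\mu\le\gamma$. With these divisions it therefore reaches such a bound after solving fewer than $2N$ relaxations.

The following is the argument of [9].

**Proposition 3.3.** *To obtain a positive lower bound for $(J_n)$, complementarity branching needs at least $2^{(n+1)/2}$ leaves. So does successive division of $[0,1]^p$ by hyperplanes $w_j=\mathrm{const}$.*

*Proof.* Suppose a rectangle $S$ contains $\omega(Q)$, where $Q$ is a face of $[0,1]^n$ with $i\le(n-1)/2$ fixed coordinates. Then $Q\subset R(S)$ and $Q$ meets $M_n$. Thus $\mu(S)=0$, and $S$ must be divided.

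If the division concerns a variable fixed on $Q$, one part contains $\omega(Q)$. Otherwise each part contains the image of a facet of $Q$. By induction from the leaves, at least $2^{(n+1)/2-i}$ leaves lie below $S$. Complementarity branching fixes a variable to 0 or 1, and the same induction applies. □

## 4. The Division Process

We first replace a split tree by a tree of hyperplane cuts in which few inequalities matter at any one time. We then carry out these cuts with simplices.

### 4.1. Cutting trees

A *cutting tree* is a finite binary tree in which the two edges below each inner node carry inequalities $h\ge0$ and $-h\ge0$, with $h$ affine on $\mathbb R^n$. The *region* of a node is the set of points of $[0,1]^n$ satisfying the inequalities on its path.

The tree is *conclusive* for $Z_\gamma$ if each leaf region either misses $Z_\gamma$ or lies in $\{0<z_j<1\}$ for some $j$. Its *width* is the maximum, over all nodes, of the number of path inequalities which hold with equality somewhere on the region.

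The next lemma is a geometric form of the simulation in [8], to which the balanced recursion and the treatment of binary digits should be credited. We include a proof because we need the width.

**Lemma 4.1.** *Let $n\ge2$. Suppose $Z_\gamma$ has a split tree of depth $d$ whose vectors satisfy $\|a\|_\infty<2^\ell$ for an integer $\ell\ge1$, and put $r=\lceil\log\ell\rceil$. Then $Z_\gamma$ has a conclusive cutting tree of width at most $d+1+2r+2\lceil\log n\rceil$ with at most $2^d(2n+1)^r n^{\frac12\log n+O(1)}$ leaves.*

*Proof.* Call $a\in\mathbb Z^n$ *fractional* on a region if $a^\top z\notin\mathbb Z$ throughout it.

By compactness, the leaves of the split tree remain infeasible when all branching inequalities are relaxed by a small $\delta\in(0,\frac12)$. Replace each split by two cuts, at $a^\top z=b+\delta$ and $a^\top z=b+1-\delta$, and continue the split tree on the two outer parts. The resulting tree has width at most $d+1$. It remains to treat fewer than $2^d$ middle regions, on each of which some $a$ is fractional.

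Let $a=ta'+a''$ be fractional on a nonempty region $R$, where $t\ge1$ is an integer and $a',a''\in\mathbb Z^n$. As $R$ is convex, $a^\top z$ ranges over an interval of length less than 1. So $a'^\top z$ ranges over an interval of length less than
$$\Lambda=(1+\|a''\|_1)/t .$$
Choose $\eta\in(0,\frac12)$ such that $t\eta$ is less than the distance from $a^\top R$ to $\mathbb Z$. Cut $R$ at those values of $a'^\top z$ in this interval which belong to $\mathbb Z\pm\eta$, in increasing order. This gives at most $2\lceil\Lambda\rceil+1$ slabs and adds at most 2 to the width. On each slab, either $a'$ is fractional, or $a'^\top z$ is within $\eta$ of an integer and then $a''$ is fractional.

Apply this step with $t=2^{\lceil\ell/2\rceil}$, taking for $a'$ the vector $a/t$ rounded toward zero. Then $\Lambda\le n$, and $\ell$ is replaced by $\lceil\ell/2\rceil$. After $r$ rounds the fractional vector has entries in $\{0,\pm1\}$.

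Next take $t=1$. For $i=\lceil\log n\rceil,\dots,1$, split a support of size at most $2^i$ into two of size at most $2^{i-1}$. Round $i$ gives at most $2^i+3$ slabs, and the product of these numbers is $n^{\frac12\log n+O(1)}$. At the end a unit vector is fractional on each nonempty region. □

### 4.2. Operations on a simplex

We describe a $p$-simplex $S\subset\mathbb R^p_+$ by a *list* $g_0,\dots,g_p$ of positive multiples of its barycentric coordinates. Members of the list may be rescaled freely. Each coordinate $w_i$ is a unique linear combination of the members, and the coefficients are nonnegative. We evaluate a member at $z\in\mathbb R^n$ by substituting $w=\omega(z)$.

To *compare* two members $g,g'$ is to divide $S$ by the hyperplane $g=g'$. This hyperplane contains $p-1$ vertices and crosses the edge joining the other two. A comparison is thus a radial simplicial division in the sense of [12], at a point of an edge. In one of the two new lists $g$ is replaced by $g-g'$. In the other, $g'$ is replaced by $g'-g$.

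Call $S$ *void* if $R(S)=\emptyset$. Void simplices have $\mu=+\infty$ and are not divided further. Call a member *loose* if it is positive on $R(S)$. A loose member stays loose as long as it stays in the list.

**Lemma 4.2.** *Let $g$ be loose. Each of the operations (a)–(c) can be performed by comparisons which split off at most $p$ void simplices and leave one simplex, in whose list only $g$ has changed, to another loose member.*

(a) *Replace $g$ by $g-\sum_{g_l\ne g}t_lg_l$, where $t_l\ge0$, provided that this function is positive on $R(S)$.*

(b) *If $g$ has a positive coefficient in $w_i$, make $w_i$ positive on the whole simplex.*

(c) *If $R(S)$ has more than one point and the affine function $u$ is positive on $R(S)$, replace $g$ by a member equal to $u$ on $\Phi(S)$.*

*Moreover:*

(d) *Let $g'$ be a second loose member, and let the affine function $h$ take both signs on $R(S)$. Then comparisons divide $S$ into at most $2p$ void simplices and two simplices $S^\pm$. The list of $S^\pm$ arises by replacing $g,g'$ with one loose member and one member equal to $\pm h$ on $\Phi(S)$.*

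*Proof.* (a) Subtract the nonzero terms $t_lg_l$ one at a time by comparisons. Every partial difference is positive on $R(S)$, so the part on which it is nonpositive is void.

(b) Apply (a) with all $t_l$ positive and small. In the new list every member has a positive coefficient in $w_i$.

(c) Let $\mathcal G$ be any set of loose members containing $g$. Then
$$R(S)=\{z\in\Phi(S): g_l(z)\ge0\ \text{ for all } g_l\notin\mathcal G\}.$$
Indeed, a segment from $R(S)$ to any further point of the right side would contain a point of $R(S)$ at which a member of $\mathcal G$ vanishes.

By linear programming duality, each affine function $\psi$ on $\Phi(S)$ therefore equals $\min_{R(S)}\psi$ plus a nonnegative combination of the members outside $\mathcal G$. Take $\psi$ nonconstant on $R(S)$ and add the representations of $\psi$ and $-\psi$. This shows that positive constants are such combinations too. Hence so is every affine function which is nonnegative on $R(S)$.

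For small $\varepsilon>0$ we obtain $g-\varepsilon u=\sum_{g_l\notin\mathcal G}t_lg_l$ on $\Phi(S)$, with $t_l\ge0$. Apply (a) and rescale.

(d) Take a constant $K>\max_{R(S)}|h|$. Use the proof of (c) with $\mathcal G=\{g,g'\}$ to replace $g$ and $g'$ by members equal on $\Phi(S)$ to $K+h$ and $K$, respectively. Then compare them. □

### 4.3. Construction of loose members

The simplex (2.1) has no loose member. We create some by using the fact that the relaxation fixes a variable once its slack is positive on a cell.

**Lemma 4.3.** *Let $1\le q\le n-1$. Comparisons divide the simplex (2.1) into $O(n^22^q)$ void simplices and at most $2n\,2^{q}$ simplices having at least $q$ loose members each.*

*Proof.* Write $x_j=w_j$ and $y_j=w_{n+j}$. The first list consists of these functions and $n-\sum_iw_i$.

Compare $x_1$ with $y_1$. By symmetry, consider the part with members $x_1-y_1$ and $y_1$. Let $c_1,\dots,c_{p-1}$ be its other members. Their sum is $n-1$ at every $z$. Subtract $c_1/(2n),\dots,c_{p-1}/(2n)$ successively from $y_1$ by comparisons.

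If $S$ is the part split off at step $i$, then $y_1\le(n-1)/(2n)$ on $R(S)$. So $x_1-y_1=1-2y_1$ is loose. Among $c_1,\dots,c_{p-1}$, only $c_i$ has left the list of $S$.

In the part that remains after the last step, every member has a positive coefficient in $x_1$. Hence $z_1$ is fixed to 1, and $x_1-y_1$ is again loose.

We now have $2p=4n$ simplices. Each has a loose member, which we mark, and at least $n-2$ pairs $x_j,y_j$ which are still in its list. We show how to spend one pair to increase the number of marked loose members by one.

If $x_j$ or $y_j$ is loose, mark it. Otherwise $R(S)$ contains points with $z_j=0$ and with $z_j=1$. By Lemma 4.2(c), make a marked member $g$ equal to $\frac12$ on $\Phi(S)$, and compare it with $x_j$.

* One part has members $x_j-g$ and $g$. The loose member $g$ has a positive coefficient in $x_j$, so Lemma 4.2(b) fixes $z_j=1$. Then $x_j-g$ is loose. Mark it and the successor of $g$.
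* The other part has members $x_j$ and $g-x_j$. Here $z_j\le\frac12$, so $y_j$ is loose, and Lemma 4.2(b) applied to $y_j$ fixes $z_j=0$. Then $g-x_j$ is loose. Mark it and the successor of $y_j$.

In both parts one marked member has been replaced by two. The other marked members and the other pairs are unchanged, and $O(n)$ void simplices have been split off. Repeat this $q-1\le n-2$ times. □

### 4.4. Simulation of split trees

**Lemma 4.4.** *Suppose $Z_\gamma$ has a conclusive cutting tree with $N$ leaves and width $\kappa$, and that*
$$q:=\kappa+\lceil\log(2n+1)\rceil+2\le n-1 .$$
*Then comparisons divide the simplex (2.1) into a $\gamma$-certificate with $O(n^42^\kappa N)$ cells.*

*Proof.* Start from each nonvoid simplex of Lemma 4.3, and call $q$ of its loose members *registers*. We descend the cutting tree, maintaining two properties:

(i) $R(S)$ lies in the region of the current node;

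(ii) each register is loose or agrees on $\Phi(S)$ with the left side of a path inequality, different registers corresponding to different inequalities.

A register whose inequality is strict on the region is loose. So at least $q-\kappa$ registers are loose at every node.

At a node with function $h$, apply Lemma 4.2(d) to two loose registers and take the two new members as registers. If $h$ does not take both signs on $R(S)$, pass instead to the appropriate child without dividing. Both properties are preserved.

At a leaf whose region misses $Z_\gamma$, Lemma 3.1 gives $\mu(S)>\gamma$. At any other leaf we have $0<z_j<1$ on $R(S)$ for some $j$. Write $w_j=\sum_{l\in I}U_lg_l$ with all $U_l>0$. As soon as some $g_l$ with $l\in I$ is loose, Lemma 4.2(b) fixes $z_j=1$, and all resulting simplices are void.

Until then we search for such a member by halving. Suppose the partial sum over $I'\subset I$ is positive on $R(S)$, as it is for $I'=I$. Split $I'$ into halves, and let $h$ be the difference of their partial sums. If $h$ takes both signs, apply Lemma 4.2(d). In each resulting simplex, the sum over one of the halves is positive on $R(S)$.

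The loose registers used in this search are not indexed by $I$, so the representation of $w_j$ does not change. Each step consumes at most one loose register. After at most $\lceil\log(p+1)\rceil$ steps $I'$ is a single index, and its member is loose. Thus the registers suffice.

There are $O(n2^q)$ starting simplices. Each requires $O(nN)$ operations, and each operation creates $O(n)$ cells. Since $2^q=O(n2^\kappa)$, the bound follows. □

**Theorem 4.5.** *Suppose $Z_\gamma$ has a split tree of depth $d$ whose vectors satisfy $\|a\|_\infty<2^\ell$ for an integer $\ell\ge1$. Put $r=\lceil\log\ell\rceil$, and assume*
$$d+2r+3\lceil\log(2n+1)\rceil+4\le n .$$
*Then radial simplicial divisions of (2.1) yield a $\gamma$-certificate for (P) with at most*
$$4^d\,n^{\frac12\log n+O(r+1)}$$
*cells, where the implied constant is absolute. In particular, for odd $n\ge23$ and every $\gamma<1$, they yield a $\gamma$-certificate for $(J_n)$ with at most $n^{\frac12\log n+O(1)}$ cells.*

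*Proof.* Combine Lemmas 4.1 and 4.4. For $(J_n)$ we have $(n-1)/2<e^\top z\le n/2$ on $Z_\gamma$. So the single split with $a=e$ and $b=(n-1)/2$ is a split tree, with $d=1$ and $r=0$. □

## 5. The Lower Bound

A convex cell which contains many points of $M_n$ also contains their pairwise midpoints. We show that these midpoints take up too much room for a small number of cells to be disjoint.

For $A\subset\{0,1\}^m$ put $\widehat A=\{(x+y)/2:x,y\in A\}$. Let $\nu_\rho$ be the product measure on $\{0,\frac12,1\}^m$ in which each coordinate has probabilities $\frac{1-\rho}2,\rho,\frac{1-\rho}2$.

If $A$ has density $\alpha=|A|/2^m$, the classical sumset inequality of Woodall and of Hajela and Seymour reads $\nu_{1/3}(\widehat A)\ge\alpha^{\log3}$. See [6] for its history and sharp generalizations. We need an exponent close to 1, and we obtain it by averaging over $\rho$.

A *$\rho$-random* subset contains each element independently with probability $\rho$. A *uniform* subset is a $\frac12$-random one.

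### 5.1. An averaging inequality

The following is a reverse hypercontractive inequality in the spirit of [3]. It concerns the one-sided noise operator used, for example, in [10].

**Lemma 5.1.** *Let $\psi$ be a positive function on the subsets of a finite set $T$, with $\psi(G\cup\{i\})\le2\psi(G)$ for all $G$ and $i$. Put $v(F)=2^{-|F|}\sum_{G\subset F}\psi(G)$. If $F\subset T$ is uniform and $H\subset T$ is $\frac14$-random, then*
$$\log\mathbb E\,\frac1{v(F)}\le-\mathbb E\log\psi(H).$$

*Proof.* We use induction on $|T|$, the case $T=\emptyset$ being trivial. Fix $i\in T$. On subsets of $T\setminus\{i\}$ put $\psi_0(G)=\psi(G)$ and $\psi_1(G)=\psi(G\cup\{i\})$. Let $c$ and $tc$ be their geometric means over a $\frac14$-random subset. Then $0<t\le2$, and the geometric mean of $\psi(H)$ is $ct^{1/4}$.

The functions $\psi_0$ and $(\psi_0+\psi_1)/2$ satisfy the hypothesis. Their subset averages give $v(F)$ for $i\notin F$ and for $i\in F$, respectively. Since the geometric mean is concave, that of the second function is at least $c(1+t)/2$. By induction,
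$$\mathbb E\,\frac1{v(F)}\le\frac1{2c}\Big(1+\frac2{1+t}\Big)=\frac{3+t}{2c(1+t)} .$$
This is at most $1/(ct^{1/4})$, because $\sigma=t^{1/4}$ satisfies $\sigma^3\le2$ and hence
$$2(1+\sigma^4)-\sigma(3+\sigma^4)=(\sigma-1)^2(2+\sigma-\sigma^3)\ge0 . \qquad\square$$

### 5.2. Midpoint sets

**Theorem 5.2.** *If $A\subset\{0,1\}^m$ has density $\alpha>0$, then for every integer $L\ge1$*
$$\prod_{k=1}^L\nu_{2^{-k}}(\widehat A)\ \ge\ \alpha^{L+4}.$$

*Proof.* Write $x^F$ for $x$ with the coordinates in $F$ flipped. The *$F$-subcube* through $x$ is $\{x^G:G\subset F\}$. Let $D(F,x)$ be the density of $A$ in this subcube. Define
$$\varphi(\rho)=-\mathbb E\log D(T,X),$$
where $X$ is uniform on $A$ and $T$ is an independent $\rho$-random set. (Such averages over random subcubes are used in [11] to study noise.) We have $D\le1$, and $\mathbb E_X[1/D(T,X)]\le1/\alpha$ for each $T$. By Jensen's inequality,
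$$0\le\varphi(\rho)\le\log(1/\alpha). \tag{5.1}$$

We claim that for $0<\rho\le\frac12$
$$\log\nu_\rho(\widehat A)\ge\log\alpha-2\varphi(2\rho)+\varphi(\rho)+\varphi(\rho/4). \tag{5.2}$$

Put each coordinate independently into $T_1$ with probability $\rho$, into $T_2$ with probability $\rho$, and otherwise into neither. Let $T=T_1\cup T_2$. Choose uniform subsets $F_1\subset T_1$ and $F_2\subset T_2$ independently, and then a uniform subset $G\subset F_1$. The set $F=F_1\cup F_2$ is $\rho$-random. So for an independent uniform $x\in\{0,1\}^m$, the point $(x+x^F)/2$ has law $\nu_\rho$.

Fix $F$ and $G$. Since $G\subset F$, the point $(x+x^F)/2$ is constant on each $G$-subcube. Consider the function
$$1_A(x)1_A(x^F)/D(G,x),$$
taken to be 0 for $x\notin A$. Its mean on a $G$-subcube is at most 1. The mean is 0 unless that constant point belongs to $\widehat A$. Therefore
$$\nu_\rho(\widehat A)\ge\alpha\,\mathbb E\,\frac{1_A(X^F)}{D(G,X)}=\alpha\,\mathbb E\big[u(F_1)v(F_1)\big], \tag{5.3}$$
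where $X$ is independent of all the random sets, and
$$u(F_1)=D(T_2,X^{F_1}),\qquad v(F_1)=2^{-|F_1|}\sum_{G\subset F_1}\frac1{D(G,X)} .$$

Now fix $X,T_1,T_2$, and let $\mathbb E_1$ denote the mean over $F_1$. Put $\bar u=\mathbb E_1u=D(T,X)>0$. Let $\mathbb E^*$ denote the mean over $F_1$ with weight $u/\bar u$. Jensen's inequality gives
$$\log\mathbb E_1[uv]\ge\log\bar u+\mathbb E^*\log v,\qquad \mathbb E^*\log\frac{\bar u}{uv}\le\log\mathbb E_1\frac1v .$$
As $D(G\cup\{i\},X)\ge\frac12D(G,X)>0$, Lemma 5.1 applies to $\psi=1/D(\cdot,X)$ on $T_1$. Combining the three inequalities, we obtain
$$\log\mathbb E_1[uv]\ge2\log D(T,X)-\mathbb E^*\log u-\mathbb E_H\log D(H,X), \tag{5.4}$$
where $H$ is a $\frac14$-random subset of $T_1$.

Average (5.4) over $X,T_1,T_2$. The sets $T$ and $H$ are $2\rho$-random and $\rho/4$-random, so the first and last terms give $-2\varphi(2\rho)$ and $\varphi(\rho/4)$.

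The quantity $\mathbb E^*\log u$ is the mean of $\log D(T_2,y)$ over the points $y\in A$ in the $T$-subcube through $X$. When $X$ is uniform on $A$, so is such a point $y$. The middle term therefore gives $\varphi(\rho)$. Now (5.2) follows from (5.3) and the concavity of the logarithm.

Finally put $\varphi_k=\varphi(2^{-k})$ and sum (5.2) over $\rho=2^{-1},\dots,2^{-L}$. The losses telescope, and by (5.1)
$$\sum_{k=1}^L\big[(\varphi_{k-1}-\varphi_k)+(\varphi_{k-1}-\varphi_{k+2})\big]\le2\varphi_0+\varphi_1+\varphi_2\le4\log(1/\alpha). \qquad\square$$

### 5.3. Convex partitions

**Theorem 5.3.** *Let $n\ge3$ be odd, and let $K_1,\dots,K_N\subset\mathbb R^n$ be pairwise disjoint convex sets which cover $M_n$. Suppose that, for each $i$, all points of $K_i\cap M_n$ have the same direction. Then $N\ge n^{\frac18\log n}$.*

*Proof.* Since $N\ge n$, we may assume $n\ge7$. We may also assume that every $K_i$ meets $M_n$. Deleting the fractional coordinate turns $K_i\cap M_n$ into a set $A_i\subset\{0,1\}^{n-1}$ of some density $\alpha_i$. We have
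$$\tau:=\sum_i\alpha_i=n\binom{n-1}{(n-1)/2}2^{-(n-1)}\ge\sqrt{n/2}.$$

The midpoint set of $K_i\cap M_n$ has $\nu_\rho$-measure $\rho\,\nu_\rho(\widehat A_i)$. It lies in $K_i$ and in the hyperplane $e^\top z=n/2$.

For $\rho\le\frac12$ this hyperplane has measure at most $\sqrt{2/n}$. Indeed, given the number $b$ of integral coordinates, its probability is at most $\binom b{\lfloor b/2\rfloor}2^{-b}\le(b+1)^{-1/2}$. Moreover $\mathbb E\frac1{b+1}\le\frac1{(n+1)(1-\rho)}\le\frac2n$.

Since the $K_i$ are disjoint, it follows that
$$\sum_i\rho\,\nu_\rho(\widehat A_i)\le\sqrt{2/n}.$$
Average this over $\rho=2^{-1},\dots,2^{-L}$. The inequality of arithmetic and geometric means, Theorem 5.2 and convexity give
$$\sqrt{2/n}\ \ge\ 2^{-(L+1)/2}\sum_i\alpha_i^{1+4/L}\ \ge\ 2^{-(L+1)/2}\,\tau\,(\tau/N)^{4/L}.$$
With $\theta=\log n-\frac32$ we obtain
$$\log N\ge\log\tau+\frac L4\Big(\theta-\frac L2\Big)=\log\tau+\frac{\theta^2-(L-\theta)^2}8 .$$
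Take $L=\lceil\theta\rceil$. Then
$$\log N\ge\frac{\log n-1}2+\frac{\theta^2-1}8=\frac{\log^2n+\log n-11/4}8 .$$
Since $\log7>11/4$, the theorem follows. □

**Theorem 5.4.** *Consider $(J_n)$ for odd $n\ge3$. Let $W\subset\mathbb R^p_+$ be any $p$-dimensional polytope containing $\omega(Z)$, and let $\gamma\ge0$. Then every $\gamma$-certificate has at least $n^{\frac18\log n-1}$ cells. Hence (GOA) started from $W$, with any division rule, solves at least this many relaxations by the time its lower bound becomes positive.*

*Proof.* We first make the cells disjoint. Choose $o\in\operatorname{int}W$ on no facet hyperplane of any cell. For $w\in W$ and all small $\varepsilon>0$, the point $(1-\varepsilon)w+\varepsilon o$ lies in the interior of one and the same cell. Assign $w$ to that cell. The sets $S^\circ\subset S$ of points assigned to the cells $S$ are convex, are pairwise disjoint, and cover $W$.

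Let $K_{S,j}$ be the convex hull of the points $z\in M_n$ of direction $j$ with $\omega(z)\in S^\circ$. These sets cover $M_n$. All points of $K_{S,j}\cap M_n$ have direction $j$, and sets belonging to different cells are disjoint.

Fix a cell $S$, and let $J$ be the set of indices $i$ such that $w_i$ or $w_{n+i}$ is positive on $S$. Let $z\in M_n$ have direction $j$ and satisfy $\omega(z)\in S$. For $i\in J\setminus\{j\}$ the coordinate $z_i$ is integral, so it has the value prescribed by $\Phi(S)$. If $j\notin J$, it follows that $z\in R(S)$. Then $\mu(S)=0$ by Lemma 3.1, a contradiction. Thus $j\in J$.

Suppose now that $K_{S,i}$ and $K_{S,j}$ are nonempty, with $i\ne j$. Then $i\in J$, so $z_i$ is a fixed integer on $K_{S,j}$, whereas $z_i=\frac12$ on $K_{S,i}$. Hence these two sets are disjoint as well.

Each cell contributes at most $n$ sets, and Theorem 5.3 applies. □

Thus the factor $n^{O(\log n)}$ in Theorem 4.5 cannot be replaced by $n^{o(\log n)}$, even for a single split with coefficients 1.

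## 6. Illustrative Example and an Application

The lower bound is caused by the requirement that cells have disjoint interiors.

**Example 6.1.** Consider $(J_n)$ with $0\le\gamma<1$, and choose $\delta>0$ with $4n\delta<1-\gamma$. Intersect the simplex (2.1) with each of the $3n$ sets
$$\{w_j\ge\delta,\ w_{n+j}\ge\delta\},\qquad\{w_j+w_{n+j}\le1-\delta\},\qquad\{w_j+w_{n+j}\ge1+\delta\}.$$
The resulting polytopes have $R(S)=\emptyset$. At a point outside all of them, each of $w_1,\dots,w_n$ is within $2\delta$ of an integer. Such a point satisfies one of the inequalities
$$\sum_{j\le n}w_j\le\frac{n-1}2+2n\delta,\qquad\sum_{j\le n}w_j\ge\frac{n+1}2-2n\delta .$$
Each of these defines a polytope in $W$ with $\mu>\gamma$.

So $3n+2$ overlapping polytopes with $\mu>\gamma$ cover $W$. In particular, Theorem 5.4 cannot be proved by bounding how much of a fixed set of points one cell can contain.

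We turn to the proof system Res(LP) of [7]. Its lines are disjunctions of inequalities $h\ge0$. Its axioms are the input inequalities, the bounds $0\le z_j\le1$, and the *Boolean axioms* $(z_j\le0)\vee(z_j\ge1)$. An inference does one of the following:

* adds a disjunct;
* deletes a repeated disjunct or a false constant one;
* replaces one disjunct from each premise by a nonnegative combination of them, keeping all other disjuncts.

The system Res(CP) allows all split disjunctions as axioms. It therefore has a tree-like refutation of the system $2e^\top z\le n$, $2e^\top z\ge n$, for odd $n$, with a constant number of lines and size polynomial in $n$.

**Corollary 6.2.** *For odd $n\ge3$, every tree-like Res(LP) refutation of the system $2e^\top z\le n$, $2e^\top z\ge n$ contains at least $n^{\frac18\log n}$ occurrences of Boolean axioms, whatever its coefficients.*

*Proof.* We attach to each line a convex set on which it is false. To the last line we attach $\{z\in[0,1]^n:2e^\top z=n\}$.

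Every inference is sound over the reals, and each premise has at most one disjunct which is absent from the conclusion. Let $K$ be attached to the conclusion. If some premise has no such disjunct, give it all of $K$, and give the other premises the empty set. Otherwise let $h_1\ge0,h_2\ge0,\dots$ be these disjuncts, and give the $i$th premise the set
$$K\cap\{h_1\ge0,\ \dots,\ h_{i-1}\ge0,\ h_i<0\}.$$
By soundness these sets partition $K$.

The sets at the leaves are thus convex and pairwise disjoint, and they cover $M_n$. Only a Boolean axiom can receive a nonempty set. For the axiom on $z_j$ this set lies in $\{0<z_j<1\}$, so its points in $M_n$ have direction $j$. Theorem 5.3 applies. □
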